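# A short proof of the guarantee for bounded correlation clustering

Claude

*Autonomous unpublished manuscript*

**Abstract** Bounded correlation clustering asks for a lightest set of edges whose deletion lets a signed graph be clustered with false negatives of weight at most $\mu^+$ and false positives of weight at most $\mu^-$. Geerts and Ndindi showed that a solution of weight at most $4\ln(k+1)(\mathrm{opt}+\mu^++\mu^-)$ can be found in deterministic polynomial time, where $k$ is the number of negative edges. We give a short proof of this guarantee by a different deterministic rounding, with the smaller factor $2H_k=2(1+\frac12+\dots+\frac1k)$. The rounding takes its common radius from Calinescu, Karloff and Rabani, but uses neither a random permutation nor region growing. It repeatedly discards the source with the lightest Voronoi cell, and the harmonic sum comes from the pigeonhole principle. We also observe that the additive term cannot be dropped unless P = NP.

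**Keywords** Correlation clustering · Multicut · Deterministic rounding · Voronoi cells

## 1 Introduction

A clustering should keep similar objects together and dissimilar objects apart. In CORRELATION CLUSTERING [2], these requirements are the positive and negative edges of a graph, and one minimizes the weight of the violated ones. Geerts and Ndindi [11] let a user set separate bounds $\mu^+$ and $\mu^-$ on the two kinds of violation. Their BOUNDED CORRELATION CLUSTERING problem asks for a lightest set $\Delta E$ of edges after whose deletion both bounds can be met.

Their main result [11, Sect. 5.2, inequality (2)] is that one can compute, in deterministic polynomial time, a solution with

$$w(\Delta E)\le 4\ln(k+1)\,(\mathrm{opt}+\mu^++\mu^-). \tag{1}$$

Here opt is the optimal weight and $k$ is the number of negative edges. The same holds for the BOUNDED MULTICUT problem with $k$ source–sink pairs.

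The difficulty lies in rounding a fractional multicut, for which there are two standard methods. Region growing [10], used in [11], needs an initial volume for each region, a stopping rule, a proof that the rule applies before radius $\frac12$, and a charging argument over a sequence of shrinking graphs. The simplest method that we know of uses a random radius and a random order of the sources [3, 4]. It bounds the expected weight, so it must still be derandomized to give (1). In this paper we construct a suitable order directly. Our contributions are the following.

- We prove (1) for both problems, with arbitrary weights and bounds and with $2H_k$ in place of $4\ln(k+1)$ (Theorem 1). We do so by replacing the rounding procedure of [11]. The analysis of the new procedure consists of two short lemmas (Lemmas 3 and 4). The only outside result that the theorem needs is that linear programs can be solved in polynomial time [12].
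- Inequality (1) is described in [11] as an $O(\log k)$-approximation. It gives such a ratio when $\mu^++\mu^-=O(\mathrm{opt})$. We observe that on general instances no purely multiplicative guarantee is achievable in polynomial time unless P = NP (Proposition 1). Thus (1) is the form in which the result should be read.

**Organization of the paper.** Section 2 illustrates the idea. Sections 3 and 4 define the two problems and relate them to a linear program. Section 5 contains the algorithm and its analysis. Section 6 discusses earlier work, and Sect. 7 concludes.

## 2 Motivating example

Suppose that every source is at distance at least 1 from its sink. One can separate all pairs by fixing a radius $r<\frac12$ and cutting around the ball of radius $r$ at every source. This may cut a short edge whichever radius is chosen.

*Example 1* On the real line, take an edge $e$ with ends $-\frac1{2k}$ and $0$, and sources $s_i=\frac{i-1}{2k}$ for $i=1,\dots,k$. The ball around $s_i$ cuts $e$ exactly when $\frac{i-1}{2k}\le r<\frac{i}{2k}$. Hence $e$ is cut for every $r\in[0,\frac12)$.

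Now order the sources, and let a source cut an edge only if no earlier source is closer to that edge. The order $s_k,\dots,s_1$ saves nothing. Under the order $s_1,\dots,s_k$, only $s_1$ may cut $e$, and it does so for a $1/k$ fraction of the radii. □

Under this rule, the last source may cut only edges in its own Voronoi cell, however the other sources are arranged. We therefore put the source with the lightest cell last, and repeat with the others.

## 3 The bounded correlation clustering problem

### 3.1 Problem statement

Let $G=(V,E,w)$ be an undirected graph with weights $w:E\to\mathbb N$, whose edges are partitioned into positive edges $E^+$ and negative edges $E^-$. For $X\subseteq E$, write $w(X)$ for its total weight. Given $\mu^+,\mu^-\in\mathbb N$, call $X$ *affordable* if

$$w(X\cap E^+)\le\mu^+\quad\text{and}\quad w(X\cap E^-)\le\mu^-.$$

A *clustering* $\mathcal C$ is a partition of $V$. Its error set $\mathrm{err}(\mathcal C)$ consists of the positive edges between clusters (false negatives) and the negative edges inside clusters (false positives).

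**Problem 1** (BOUNDED CORRELATION CLUSTERING) A set $\Delta E\subseteq E$ is a *solution* if $\mathrm{err}(\mathcal C)\setminus\Delta E$ is affordable for some clustering $\mathcal C$. Find a solution of minimum weight. □

We denote this minimum by opt. In [11], an edge may also be relabeled, at the same cost as deleting it. This does not change opt, since deleting a relabeled edge creates no error.

### 3.2 Intractability result

The following observation explains the additive term in (1). It is not used in the proof of Theorem 1.

**Proposition 1** *Deciding whether $\mathrm{opt}=0$ is NP-hard, even with unit weights and three negative edges. Hence, unless P = NP, no polynomial-time algorithm always returns a solution within a finite factor of* opt.

*Proof* The following problem is NP-complete [7]: given an unweighted graph, three terminals and a number $L$, decide whether removing at most $L$ edges can disconnect the terminals pairwise. Subdividing edges does not affect the answer, so assume that no two terminals are adjacent. Make all edges positive, join the terminals by three negative edges, and put $\mu^+=L$ and $\mu^-=0$. Then $\mathrm{opt}=0$ exactly when some partition separates the three terminals and is crossed by at most $L$ positive edges. An algorithm with a finite ratio returns the empty set in precisely this case. □

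## 4 The bounded multicut problem

### 4.1 Relation to bounded correlation clustering

Let $G$, $\mu^+$ and $\mu^-$ be as above. Let $S$ be a set of source–sink pairs $(s,t)$ of vertices, with $s\ne t$. A *multicut* is a set of edges that meets every $s$–$t$ path, for every $(s,t)\in S$.

**Problem 2** (BOUNDED MULTICUT) A set $\Delta E\subseteq E$ is a *solution* if $M\setminus\Delta E$ is affordable for some multicut $M$ of $G$. Find a solution of minimum weight, again denoted by opt. □

Equivalently, $G-\Delta E$ must have an affordable multicut. In particular, every multicut of $G$ is a solution.

Problem 1 reduces to Problem 2 by the transformation of Demaine et al. [8], also used in [11]. Replace each negative edge $e=(u,v)$ by a negative edge $(z_e,u)$ of the same weight, where $z_e$ is a new vertex, and put $(z_e,v)$ in $S$. We keep the name $e$ for the new edge. The bounds are unchanged, and $|S|=|E^-|$.

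**Lemma 1** *The original and the transformed instance have the same solutions.*

*Proof* Subsets of affordable sets are affordable. It therefore suffices to show that every error set is a multicut, and that every multicut contains an error set.

Let $\mathcal C$ be a clustering and let $e=(u,v)\in E^-$. The new vertices have degree one, so a $z_e$–$v$ path consists of $e$ followed by a positive path from $u$ to $v$. Either that positive path contains a false negative, or $u$ and $v$ share a cluster and $e$ is a false positive. Thus $\mathrm{err}(\mathcal C)$ is a multicut.

Given a multicut $M$, let $\mathcal C$ consist of the components of $(V,E^+\setminus M)$. Every false negative lies in $M$. So does every false positive $e=(u,v)$, since otherwise $e$ and a $u$–$v$ path in $E^+\setminus M$ would form a $z_e$–$v$ path avoiding $M$. □

### 4.2 A linear program

We use the ordinary multicut relaxation, in which the bounds do not appear. Its variables are the values of a symmetric function $d:V\times V\to\mathbb R_{\ge0}$ with $d(v,v)=0$. Define the *volume* of $X\subseteq E$ by $\mathrm{vol}(X)=\sum_{(u,v)\in X}w(u,v)\,d(u,v)$. The program is

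$$
\begin{aligned}
\mathrm{LP}:\quad\text{minimize}\quad&\mathrm{vol}(E)\\
\text{subject to}\quad&d(u,v)\le d(u,z)+d(z,v)&&\text{for } u,v,z\in V,\\
&d(s,t)\ge1&&\text{for }(s,t)\in S.
\end{aligned}
$$

It has polynomial size. Let $F$ be its optimal value.

**Lemma 2** $F\le\mathrm{opt}+\mu^++\mu^-$.

*Proof* Take an optimal solution $\Delta E$ and a multicut $M$ such that $M\setminus\Delta E$ is affordable. Let $d(u,v)$ be 0 if $u$ and $v$ are connected in $G-M$, and 1 otherwise. Then $d$ is feasible, and its objective value is at most $w(M)\le w(\Delta E)+\mu^++\mu^-$. □

## 5 The PeelCut approximation algorithm

It remains to find a multicut of weight at most $2H_kF$, where $k=|S|$. If $k=0$ the empty set will do, so assume $k\ge1$.

### 5.1 Algorithm PeelCut

The distance from a vertex $c$ to an edge $e=(u,v)$ is $d(c,e)=\min\{d(c,u),d(c,v)\}$. Let $B(c,r)=\{v: d(c,v)\le r\}$, and let $\partial B(c,r)$ be the set of edges with exactly one end in this ball.

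> **PeelCut**$(G,S)$
>
> 1. Compute an optimal solution $d$ of LP. Let $A$ be the set of source vertices, and let $q=|A|\le k$.
> 2. For $j=q,q-1,\dots,1$:
>    - Assign every edge of $E$ to a nearest member of $A$, breaking ties arbitrarily. The edges assigned to a source form its *cell*.
>    - Let $c_j\in A$ be a source whose cell $D_j$ has least volume. Remove $c_j$ from $A$.
> 3. For $0\le r<\frac12$, define
> $$T_r=\bigcup_{j=1}^q\bigl(D_j\cap\partial B(c_j,r)\bigr).$$
> Return a lightest one of these sets, $T$.

The graph and the distances never change. Every round of step 2 distributes all of $E$, and round $j$ distributes it among $A=\{c_1,\dots,c_j\}$.

In step 3, it suffices to try the distances $d(c_j,v)$ that are below $\frac12$. There are at most $q|V|$ of them, they include 0, and rounding $r$ down to one of them, the largest possible, changes no ball. The algorithm is thus deterministic and runs in polynomial time.

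### 5.2 Correctness and approximation guarantee

**Lemma 3** *For every $r\in[0,\frac12)$, the set $T_r$ is a multicut.*

*Proof* Let $P$ be an $s$–$t$ path with $(s,t)\in S$. Take the least $j$ such that $P$ meets $B(c_j,r)$, which exists because $s$ is a source. This ball cannot contain both $s$ and $t$, since $d(s,t)\ge1>2r$. So $P$ has an edge $e\in\partial B(c_j,r)$. By the choice of $j$,

$$d(c_j,e)\le r<d(c_i,e)\qquad\text{for all } i<j.$$

Hence $e$ was assigned to $c_j$ in round $j$, and $e\in T_r$. □

**Lemma 4** $w(T)\le2H_k\,\mathrm{vol}(E)$.

*Proof* The $j$ cells of round $j$ partition $E$, so $\mathrm{vol}(D_j)\le\mathrm{vol}(E)/j$. An edge $(u,v)$ lies in $\partial B(c_j,r)$ only for $r$ between $d(c_j,u)$ and $d(c_j,v)$, an interval of length at most $d(u,v)$. Therefore

$$\frac{w(T)}2\le\int_0^{1/2}w(T_r)\,dr\le\sum_{j=1}^q\mathrm{vol}(D_j)\le H_k\,\mathrm{vol}(E).\qquad\square$$

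**Theorem 1** *For* BOUNDED MULTICUT *with $k$ pairs, and for* BOUNDED CORRELATION CLUSTERING *with $k$ negative edges, one can compute in deterministic polynomial time a solution $\Delta E$ with*

$$w(\Delta E)\le2H_k\,(\mathrm{opt}+\mu^++\mu^-)\le4\ln(k+1)\,(\mathrm{opt}+\mu^++\mu^-).$$

*Proof* By Lemma 1, it suffices to treat BOUNDED MULTICUT. The set $\Delta E=T$ is a solution by Lemma 3. Lemmas 4 and 2 give the first inequality. For the second, sum $\frac1j\le\frac2{j+1}\le2\ln\frac{j+1}j$ over $j=1,\dots,k$. □

### 5.3 Remarks

The proof is complete. We note that it retains three further features of the result in [11].

*The bound relative to the relaxation of* [11]. That program has variables $0\le y_e\le x_e\le1$. It requires every source–sink path to have $x$-length at least 1, imposes $\sum_{e\in E^\pm}w(e)y_e\le\mu^\pm$, and minimizes $\sum_e w(e)(x_e-y_e)$. Let $(x,y)$ be optimal, with value lp. The shortest-path distance under $x$, truncated at 1, is feasible for our LP and satisfies

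$$\mathrm{vol}(E)\le\sum_e w(e)x_e\le\mathrm{lp}+\mu^++\mu^-.$$

Hence Theorem 1 also holds with lp in place of opt.

*Edges of length zero.* Lemmas 3 and 4 use only the feasibility of $d$, so steps 2 and 3 can round the distance obtained from any feasible $x$. An edge with $x_e=0$ is then on the boundary of no ball and is never deleted. This is the property used in [11, Sect. 6.1] to protect edges that a user declares immutable.

*Using the bounds.* For any affordable $X\subseteq T$, the set $T\setminus X$ is also a solution, so the output may be trimmed as in [11]. For Problem 1, the components of $(V,E^+\setminus T)$ form a clustering that meets both bounds once $T\setminus X$ is deleted.

## 6 Related work

The two bounded problems and guarantee (1) are due to Geerts and Ndindi [11]. Their algorithm adapts the region growing of Garg, Vazirani and Yannakakis [10], and may solve a new linear program between regions. The transformation and the argument of Lemma 1 come from Demaine et al. [8].

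Closest to our rounding is the partition of Calinescu, Karloff and Rabani [3], which also underlies the tree embeddings of [9]. Its use for MULTICUT is standard; see [4]. The common radius, the factor $2H_k$, and the observation that a source can cut an edge only if no earlier source is closer all belong to that method. Its usual analysis fixes an edge and ranks the sources by their distance to it. It then bounds, over both random choices, the probability that the source of a given rank is the first to reach the edge and also cuts it. PeelCut builds the observation into the definition of $T_r$. The single inequality $\mathrm{vol}(D_j)\le\mathrm{vol}(E)/j$ then replaces the ranking for each edge, the probability estimate and the derandomization of the order.

That inequality is a deterministic counterpart of backwards analysis [14]: in a random order, the $j$th source is strictly nearest among the first $j$ with probability at most $1/j$. Cohen [6] uses this fact for least-element lists, and Mendel and Schwob [13] use it to sample the partition of [3] quickly. Deleting centers greedily also leads to a harmonic bound in the analysis of reverse greedy for $k$-median [5]. Anand [1] recently combined a greedy order with a shared radius for layout problems. His method carves heavy balls first, while both the graph and the radius shrink. We are not aware of an earlier use of the lightest-cell rule for rounding multicuts.

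## 7 Conclusion

The guarantee for BOUNDED CORRELATION CLUSTERING follows from one linear program and two averaging steps, one over the Voronoi cells and one over the radius. The resulting algorithm is deterministic and lowers the factor in (1) from $4\ln(k+1)$ to $2H_k$. This is a comparison of worst-case bounds; we have not compared PeelCut experimentally with the adaptive algorithm of [11].

## References

1. Anand, A.: Greedy region growing: improved approximations for cutwidth, pathwidth, flow-expander decomposition, and more. arXiv:2610.17237 (2026)
2. Bansal, N., Blum, A., Chawla, S.: Correlation clustering. Mach. Learn. **56**, 89–113 (2004)
3. Calinescu, G., Karloff, H., Rabani, Y.: Approximation algorithms for the 0-extension problem. In: Proceedings of the 12th ACM-SIAM Symposium on Discrete Algorithms, pp. 8–16 (2001)
4. Chakrabarty, D.: Two logarithmic approximation algorithms for multicut. Lecture notes, Dartmouth College
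5. Chrobak, M., Kenyon, C., Young, N.E.: The reverse greedy algorithm for the metric $k$-median problem. Inf. Process. Lett. **97**(2), 68–72 (2006)
6. Cohen, E.: Size-estimation framework with applications to transitive closure and reachability. J. Comput. Syst. Sci. **55**(3), 441–453 (1997)
7. Dahlhaus, E., Johnson, D.S., Papadimitriou, C.H., Seymour, P.D., Yannakakis, M.: The complexity of multiterminal cuts. SIAM J. Comput. **23**(4), 864–894 (1994)
8. Demaine, E.D., Emanuel, D., Fiat, A., Immorlica, N.: Correlation clustering in general weighted graphs. Theor. Comput. Sci. **361**, 172–187 (2006)
9. Fakcharoenphol, J., Rao, S., Talwar, K.: A tight bound on approximating arbitrary metrics by tree metrics. J. Comput. Syst. Sci. **69**(3), 485–497 (2004)
10. Garg, N., Vazirani, V.V., Yannakakis, M.: Approximate max-flow min-(multi)cut theorems and their applications. SIAM J. Comput. **25**(2), 235–251 (1996)
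11. Geerts, F., Ndindi, R.: Bounded correlation clustering. Int. J. Data Sci. Anal. **1**, 17–35 (2016)
12. Khachiyan, L.G.: A polynomial algorithm in linear programming. Sov. Math. Dokl. **20**, 191–194 (1979)
13. Mendel, M., Schwob, C.: Fast C-K-R partitions of sparse graphs. arXiv:0809.1902 (2008)
14. Seidel, R.: Backwards analysis of randomized geometric algorithms. In: New Trends in Discrete and Computational Geometry, pp. 37–67. Springer, Berlin (1993)
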